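\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb E}
\def\R{\mathbb R}
\def\N{\mathcal N}
\def\bx{\mathbf x}
\def\bw{\mathbf w}
\def\bv{\mathbf v}
\def\bu{\mathbf u}
\def\bz{\mathbf z}

\title{Time Complexity of Gradient Flow on Gaussian Multi-Index Models:\\
A Short Proof by Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a neuron trained by spherical gradient flow on the correlation loss, with target $f^*(\bx)=\sum_{j=1}^k\sigma^*(\bv_j^T\bx)$ and standard Gaussian inputs in dimension $d$.
\c{S}im\c{s}ek, Bendjeddou and Hsu proved that, for non-negatively correlated index vectors, the search phase lasts $\Theta(d^{p^*/2-1})$ when the information exponent is $p^*\geq3$, and $\Theta(\log d)$ when $p^*=2$.
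We give a simpler proof.
Let $u_j$ be the dot product of the neuron with $\bv_j$.
After division by $(1-\sum_i u_i^2)^{1/2}$, each $u_j$ satisfies a scalar differential inequality in which neither the other dot products nor the geometry of the index vectors appears.
This inequality keeps the dot products positive and bounds the escape time from above, and the lower bound is read directly from the equation of motion.
The proof needs no matrix inverse, eigenvalue estimate or H\"older inequality, and it removes two hypotheses of the original theorem.
We also give short proofs of the same authors' results on directional convergence and on the saddle-to-minimum transition.
\end{abstract}

\section{Introduction}

Consider a neuron that starts from a random direction in high dimension and is trained to correlate with a multi-index function.
It is almost orthogonal to every index vector, so it feels a weak gradient and spends a long time near its starting point.
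With one index vector, the length of this search phase is found by integrating a scalar ODE.
With several, the dot products are coupled, both through the angles between the index vectors and through the constraint that the neuron has unit norm.

Specifically, let $\bv_1,\dots,\bv_k\in\R^d$ be unit vectors and let $\sigma,\sigma^*:\R\to\R$ be activation functions.
The neuron $\bw$ moves on the unit sphere according to
\begin{equation}\label{eq:flow}
\dot\bw=-(I_d-\bw\bw^T)\nabla L(\bw),\qquad
L(\bw)=C-\E_{\bx\sim\N(0,I_d)}\Bigl[\sigma(\bw^T\bx)\sum_{j=1}^k\sigma^*(\bv_j^T\bx)\Bigr].
\end{equation}
Neurons do not interact under the correlation loss, so \eqref{eq:flow} also describes each neuron of a wider network.

For $k=1$, \citet{benarous2021} showed that the information exponent governs the search phase.
For orthogonal or nearly orthogonal index vectors, analyses of stochastic gradient descent follow the largest dot product and control its competitors \citep{oko2024,benarous2024,renlee2024,ren2025,waber2026}.
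The time complexity theorem of \citet[Theorem~2.1]{simsek2025}, which is our subject, gives matching bounds for \eqref{eq:flow} with arbitrary non-negative correlations between the index vectors.
Theirs is the only earlier proof we know in this generality.
It follows the length of the projection of $\bw$ onto the span of the index vectors, and compares each term of the Hermite expansion with a power of that length.

We remove the coupling instead.
That the normalization term cancels in a ratio of coordinates is a classical idea for power methods (see, e.g., \citealp{anandkumar2014}).
Its closest use is the informal gradient flow analysis of \citet[Section~3]{renlee2024}, who take orthonormal index vectors and divide by the distance from the neuron to their span.
In the orthonormal case, this distance equals
\[
\rho=\Bigl(1-\sum_{j=1}^k(\bv_j^T\bw)^2\Bigr)^{1/2}.
\]
Our observation is that the same formula should be kept for correlated index vectors, although it no longer gives the distance.
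The cancellation is then inexact, but every leftover term has the favorable sign.

The note contains the following:
\begin{itemize}
\item a short proof of the time complexity theorem, with explicit bounds, and without assuming linear independence of the index vectors or fast decay of the Hermite coefficients (Section~\ref{sec:time});
\item a proof of directional convergence for orthonormal index vectors, again through ratios, with no classification of fixed points (Section~\ref{sec:direction});
\item a proof of the saddle-to-minimum transition in coordinates that make the linearized flow diagonal (Section~\ref{sec:saddle}).
\end{itemize}
The first item is the main result and is independent of the other two.
No result of \citet{simsek2025} is used.

\subsection{Notation}

We write $V=[\bv_1,\dots,\bv_k]$ and $A=V^TV$, so that $A_{jj}=1$, and $[k]=\{1,\dots,k\}$.
The vector of dot products is $\bu=V^T\bw$, with entries $u_j=\bv_j^T\bw$.
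A dot denotes the time derivative.

Both activations are square integrable under the standard Gaussian measure.
Their expansions in the orthonormal Hermite polynomials are $\sigma=\sum_{p\geq1}a_ph_p$ and $\sigma^*=\sum_{p\geq1}b_ph_p$, and we set $c_p=a_pb_p$.
The information exponent $p^*$ is the least $p$ with $b_p\neq0$.

\subsection{Low Dimensional ODE}

Jointly Gaussian standard variables $X,Y$ with correlation $z$ satisfy $\E[h_p(X)h_q(Y)]=\delta_{pq}z^p$ \citep[Section~11.2]{odonnell2014}.
Therefore
\[
L(\bw)=C-\sum_{j=1}^kg(u_j),\qquad g(z)=\sum_{p\geq p^*}c_pz^p.
\]
By Cauchy--Schwarz, $\sum_p|c_p|<\infty$, so $g$ is smooth on $(-1,1)$.
In particular, for any $\varepsilon<1$, the flow exists and is unique for as long as $\|\bu\|_2\leq\varepsilon$.
With $\mu=\sum_iu_ig'(u_i)$, equation \eqref{eq:flow} reads $\dot\bw=\sum_ig'(u_i)\bv_i-\mu\bw$.
Its dot product with $\bv_j$ is
\begin{equation}\label{eq:ode}
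\dot u_j=\sum_{i=1}^kA_{ji}\,g'(u_i)-\mu u_j.
\end{equation}
We keep two of the standing assumptions of \citet{simsek2025}.

\begin{assumption}\label{ass:coeff}
$p^*\geq2$, $c_{p^*}>0$, and $c_p\geq0$ for every $p$.
\end{assumption}

\begin{assumption}\label{ass:vectors}
$A_{ij}\geq0$ for all $i,j\in[k]$.
\end{assumption}

By Assumption~\ref{ass:coeff}, both $g'$ and
\[
\psi(z)=\frac{g'(z)}{z}=\sum_{p\geq p^*}pc_pz^{p-2}
\]
are positive and non-decreasing on $(0,1)$.

\section{Learning Index Vectors}

\subsection{Time Complexity}\label{sec:time}

A random neuron has dot products of order $d^{-1/2}$ with the index vectors (Appendix~\ref{app:standard}).
We ask how long the flow takes to bring $\|\bu\|_2=\|V^T\bw\|_2$ to a constant level.
Fix any $\varepsilon\in(0,1)$ and define
\[
T=\inf\{t\geq0:\|\bu(t)\|_2\geq\varepsilon\},\qquad
m=\max_ju_j(0),\qquad
R=\max_j\sum_iA_{ji}\in[1,k].
\]

\begin{theorem}[Time complexity]\label{thm:time}
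Suppose that $u_j(0)>0$ for all $j\in[k]$ and $\|\bu(0)\|_2<\varepsilon$. Then
\begin{equation}\label{eq:bounds}
\frac1R\int_m^{\varepsilon/\sqrt k}\frac{dz}{g'(z)}
\;\leq\;T\;\leq\;
\int_{m\sqrt{1-\varepsilon^2}}^{\varepsilon}\frac{dz}{g'(z)}.
\end{equation}
In particular, if $k$ is fixed, $d\to\infty$ and $m=\Theta(d^{-1/2})$, then, uniformly in $A$,
\begin{itemize}
\item $T=\Theta(d^{p^*/2-1})$ for $p^*\geq3$,
\item $T=\Theta(\log d)$ for $p^*=2$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $\delta=\sqrt{1-\varepsilon^2}$ and, up to time $T$, put
\[
\rho=\sqrt{1-\|\bu\|_2^2}\in[\delta,1],\qquad y_j=\delta u_j/\rho.
\]
Whenever all the $u_j$ are positive, dropping the terms $i\neq j$ from \eqref{eq:ode} gives
\begin{equation}\label{eq:drop}
\dot u_j\geq g'(u_j)-\mu u_j.
\end{equation}
Multiplying by $u_j$ and summing over $j$ gives $-\rho\dot\rho\geq\mu\rho^2$.
Hence $\mu$ cancels and, since $y_j\leq u_j$,
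\begin{equation}\label{eq:key}
\frac{\dot y_j}{y_j}=\frac{\dot u_j}{u_j}-\frac{\dot\rho}{\rho}
\geq\bigl(\psi(u_j)-\mu\bigr)+\mu\geq\psi(y_j),
\qquad\text{that is,}\qquad \dot y_j\geq g'(y_j)>0.
\end{equation}
The $y_j$ thus increase for as long as they are all positive.
So none of them reaches zero, and \eqref{eq:key} holds up to time $T$.
For an index with $u_j(0)=m$, the variable $y_j$ stays in $[\delta m,\varepsilon]$.
Integrating $1\leq\dot y_j/g'(y_j)$ shows that $T$ is finite and gives the upper bound.

\emph{Lower bound.}
Let $M=\max_ju_j$.
Since $\mu\geq0$, \eqref{eq:ode} gives $\dot u_j\leq Rg'(M)$ for every $j$, so the Lipschitz function $M$ satisfies $\dot M/g'(M)\leq R$ almost everywhere.
Integrate, using $M(0)=m$ and $M(T)\geq\varepsilon/\sqrt k$.

\emph{Rates.}
The power series $g'(z)/z^{p^*-1}$ is continuous and positive on $[0,\varepsilon]$.
As $m\to0$, both integrals in \eqref{eq:bounds} are therefore $\Theta(m^{2-p^*})$ if $p^*\geq3$, and $\Theta(\log(1/m))$ if $p^*=2$.
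\end{proof}

In words, each rescaled dot product grows at least as fast as it would with a single index vector and no normalization.
Theorem~\ref{thm:time} contains Theorem~2.1 of \citet{simsek2025}, restated there as Theorem~B.1.
Their hypothesis that every $u_j(0)$ is positive and $\Theta(d^{-1/2})$ implies ours, and their proof also absorbs $k$ into the constants.

\begin{remark}[Comparison with the original proof]
\citet{simsek2025} work with $s=\bu^TA^{-1}\bu$ on the ellipsoid $s\leq1$ and derive the identity $\dot s=2\mu(1-s)$.
For $A=I_k$, this is the equality case of our inequality for $\rho$.
The identity is not closed in $s$, so $\mu$ must be estimated from both sides.
This takes a boundary argument for the invariance of the positive orthant, H\"older's inequality between $\|\bu\|_p$ and $\|\bu\|_2$ in each degree, a comparison of $\|\bu\|_2^2$ with $s$ through the extreme eigenvalues of $A$, and a summation over degrees.
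After integrating, one converts from $s$ back to $\|\bu\|_2$.

Of these steps, only the scalar integration remains above.
The size of $\mu$ is never estimated, and positivity is a by-product of \eqref{eq:key}.
Two hypotheses disappear along with the steps that needed them.
One is that $A$ is invertible.
The other is $\sum_ppc_p\lambda_{\max}(A)^{p/2}<\infty$, which forces geometric decay of $c_p$ as soon as $A\neq I_k$.
\end{remark}

\paragraph{Further Generalizations}
The bounds \eqref{eq:bounds} are non-asymptotic, so they also apply when $k$ grows with $d$.
The upper bound involves neither $k$ nor $A$.
Suppose that $R=O(1)$, as for an orthonormal frame, and that $m\sqrt k\leq\varepsilon/2$.
For $p^*\geq3$, restricting the left integral to $[m,2m]$ gives $T=\Theta(m^{2-p^*})$ with constants independent of $k$.
In particular, when $m=\Theta(d^{-1/2})$, the rate $\Theta(d^{p^*/2-1})$ holds for every $k=o(d)$.
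For $p^*=2$ the left integral has order $\log(\varepsilon/(m\sqrt k))$, so the rate $\Theta(\log d)$ holds for $k\leq d^\gamma$ with any fixed $\gamma<1$.

The factor $1/R$ cannot be dropped.
If all off-diagonal entries of $A$ equal $\beta$ and every $u_j(0)$ equals $m$, then the $u_j$ remain equal and $\dot u_1=(R-\|\bu\|_2^2)g'(u_1)$, with $R=1+(k-1)\beta$.
The lower bound in \eqref{eq:bounds} is then exact up to a factor $1-\varepsilon^2$.

\subsection{Directional Convergence}\label{sec:direction}

For orthonormal index vectors the cancellation of $\mu$ is exact, and ratios also determine the limit of the flow.
The next statement contains Propositions~2.2 and~B.1 of \citet{simsek2025}.
The condition $g'(1)<\infty$ is their summability assumption for $A=I_k$, and it makes the vector field continuous on the whole sphere.
From now on, $\bw^\perp$ is the component of $\bw$ orthogonal to all index vectors.
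It satisfies $\dot\bw^\perp=-\mu\bw^\perp$.

\begin{proposition}[Directional Convergence]\label{prop:direction}
Let $A=I_k$, $g'(1)<\infty$, and $c_q>0$ for some $q\geq3$.
Let $\bu(0)\neq0$, and let $J$ be the set of indices maximizing $|u_j(0)|$.
If all $u_j(0)\geq0$, or if $\sigma^*$ is even, then
\[
\lim_{t\to\infty}\bw(t)=\frac1{\sqrt{|J|}}\sum_{j\in J}\operatorname{sgn}(u_j(0))\,\bv_j.
\]
\end{proposition}

\begin{proof}
If $\sigma^*$ is even, replacing $\bv_j$ by $-\bv_j$ does not change $L$.
So we may assume that all $u_j(0)\geq0$, and that $1\in J$.
Equation \eqref{eq:ode} becomes $\dot u_j=(\psi(u_j)-\mu)u_j$.
The coefficient is bounded, so signs are preserved.
The ratios $r_j=u_j/u_1$ and $\bz=\bw^\perp/u_1$ satisfy
\[
\dot r_j=-\bigl(\psi(u_1)-\psi(r_ju_1)\bigr)r_j,\qquad \dot\bz=-\psi(u_1)\bz.
\]
For $j\in J\setminus\{1\}$, both $u_1$ and $u_j$ stay in $(0,1)$, where $\psi$ is smooth, so $r_j\equiv1$ by uniqueness.
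For $j\notin J$, the ratio $r_j$ starts in $[0,1)$, where it cannot increase.
Hence $u_1^{-2}=\sum_jr_j^2+\|\bz\|_2^2$ is non-increasing, and $u_1\geq m$ at all times.
The decay rates of $\bz$ and of $r_j$, $j\notin J$, are then bounded below:
\[
\psi(u_1)\geq\psi(m)>0,\qquad
\psi(u_1)-\psi(r_ju_1)\geq qc_qm^{q-2}\bigl(1-r_j(0)^{q-2}\bigr)>0.
\]
Thus $\bw/u_1=\sum_jr_j\bv_j+\bz$ converges exponentially fast to $\sum_{j\in J}\bv_j$. Normalizing gives the claim.
\end{proof}

This is a continuous-time version of the ratio argument for the tensor power method \citep{anandkumar2014}.
For $\sigma=\sigma^*=h_2+h_q$, the corresponding equation for $r_j^2$ appears in \citet[Section~3.1]{renlee2024}.

\section{Saddle-to-Minimum Transition}\label{sec:saddle}

Now let $\bv_i^T\bv_j=\beta\in[0,1]$ for all $i\neq j$.
The normalized average $\bar\bw=\sum_j\bv_j/\|\sum_j\bv_j\|_2$ has the same dot product $\alpha>0$ with each index vector, where
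\[
k\alpha^2=1+(k-1)\beta.
\]
If $\beta=1$ or $k=1$, then $\alpha=1$ and $\bar\bw$ is a global minimum, because $g\leq g(1)$ on $[-1,1]$.
The remaining cases are the content of Theorem~3.2 of \citet{simsek2025}, which we recover in the following form.

\begin{theorem}[Saddle-to-Minimum]\label{thm:saddle}
Let $2\leq k<d$ and $\beta<1$.
Then $\bar\bw$ is a fixed point of \eqref{eq:flow}.
The spherical Hessian of $L$ at $\bar\bw$ has $d-k$ eigenvalues equal to $\bar\mu=k\alpha g'(\alpha)>0$, and its other $k-1$ eigenvalues equal
\begin{equation}\label{eq:kappa}
\kappa=\sum_{p\geq p^*}pc_p\alpha^{p-2}\bigl[(k+p-2)\beta-(p-2)\bigr].
\end{equation}
Consequently, $\bar\bw$ is a strict saddle if $\beta<\frac{p^*-2}{k+p^*-2}$.
It is a strict local minimum if $\sigma^*$ is a polynomial of degree $P$ and $\beta>\frac{P-2}{k+P-2}$.
For $\sigma^*=h_{p^*}$, the two thresholds coincide.
\end{theorem}

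\begin{proof}
Let $\Delta_j=u_j-u_1$.
The matrix $A=(1-\beta)I_k+\beta\mathbf 1\mathbf 1^T$ is positive definite, so the linear map $\bw\mapsto(\Delta_2,\dots,\Delta_k,\bw^\perp)$ has kernel $\R\bar\bw$.
It therefore gives local coordinates on the sphere, centered at $\bar\bw$.
Subtracting two instances of \eqref{eq:ode}, we find
\[
\dot\Delta_j=(1-\beta)\bigl(g'(u_j)-g'(u_1)\bigr)-\mu\Delta_j,\qquad
\dot\bw^\perp=-\mu\bw^\perp.
\]
The right-hand sides vanish at $\bar\bw$.
To first order they are $-\kappa\Delta_j$ and $-\bar\mu\bw^\perp$, where $\kappa=\bar\mu-(1-\beta)g''(\alpha)$.
The linearization of a gradient flow at a fixed point is minus the Hessian, so $\kappa$ and $\bar\mu$ are the Hessian eigenvalues.
Expanding $g$ and using $k\alpha^2-(p-1)(1-\beta)=(k+p-2)\beta-(p-2)$ gives \eqref{eq:kappa}.
Each bracket has the sign of $\beta-\frac{p-2}{k+p-2}$, and this fraction increases with $p$.
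Hence $\kappa<0$ under the first condition on $\beta$, and $\kappa>0$ under the second.
\end{proof}

The differences $\Delta_j$ serve in \citet{simsek2025} as Lyapunov functions for orthonormal frames.
Used as coordinates, they replace that paper's second derivatives along great circles and its spectral analysis of $V^TV$ and $VV^T$.
For ReLU, whose information exponent is one, \citet{li2026} show that $\bar\bw$ is the global minimum for every $\beta\in[0,1)$.

\section{Discussion}

\paragraph{Limitations}
The following restrictions are shared with the original results.
\begin{itemize}
\item Inequality \eqref{eq:drop} uses the signs of $A_{ij}$, of $c_p$ and of the dot products. Theorem~\ref{thm:time} does not treat mixed signs.
\item When $R$ grows with $d$, the two sides of \eqref{eq:bounds} need not have the same order.
\item We study the population flow of the correlation loss. Sampling noise, and the interaction between neurons under the squared loss, add terms of either sign to \eqref{eq:ode}.
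\end{itemize}

\appendix

\section{Before and After the Search Phase}\label{app:standard}

The two facts below help to interpret Theorem~\ref{thm:time}. Its proof uses neither.

\paragraph{Random initialization}
Fix $k$ and $A$, and write a uniform initial neuron as $\bw(0)=\boldsymbol\xi/\|\boldsymbol\xi\|_2$ with $\boldsymbol\xi\sim\N(0,I_d)$.
All dot products are positive exactly when $V^T\boldsymbol\xi\sim\N(0,A)$ has positive entries.
The probability of this event does not depend on $d$.
It is non-zero, since the event is an open set of vectors $\boldsymbol\xi$ containing $\sum_j\bv_j$.
Moreover, $\|\boldsymbol\xi\|_2/\sqrt d\to1$ in probability.
Conditionally on positivity, $\sqrt d\,m$ therefore converges in law to a random variable with values in $(0,\infty)$.
So for every $\eta>0$ there is a $K$ such that, for large $d$, we have $K^{-1}\leq\sqrt d\,m\leq K$ with conditional probability at least $1-\eta$.

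\paragraph{The level is kept after time $T$}
Suppose that $g'(1)<\infty$, which follows from the summability assumption of \citet{simsek2025}.
Then the flow continues for all time and $\mu$ is bounded.
By \eqref{eq:drop}, $\dot u_j\geq-\mu u_j$ while all dot products are positive, so they stay positive forever.
Multiplying \eqref{eq:drop} by $u_j$ and summing gives $\frac{d}{dt}\|\bu\|_2^2\geq2\mu(1-\|\bu\|_2^2)$, which is positive whenever $\|\bu\|_2<1$.
Hence $\varepsilon\leq\|V^T\bw(t)\|_2\leq\sqrt k$ for all $t\geq T$.

\end{document}
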